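# Communication with Unreliable Entanglement Links: The Worst-Case Price of Reliability Is the Lovász Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entanglement assistance is distributed in advance over several links, some of which fail. The receiver knows which shares arrived, there is no feedback, and the distributed state may be arbitrary and of unlimited size. We ask how much of the entanglement-assisted classical capacity $C_{\rm EA}$ can be guaranteed. Let $\vartheta$ be the Lovász number of the intersection graph of the possible arrival sets, which are assumed nonempty. We show that the rate $C_{\rm EA}/\vartheta$ can be guaranteed on every finite-dimensional channel, and that no larger fraction works for all channels.

For a phase-insensitive bosonic Gaussian channel with nonzero output noise and input photon number $N_S$, we determine the region of guaranteed and excess rates up to an additive $O(N_S)$. Since $C_{\rm EA}$ is of order $N_S\log(1/N_S)$, the optimal guaranteed fraction tends to $1/\vartheta$ as $N_S\to0$. The converse rests on a new monogamy inequality for Holevo information. If the shares survive independently with probability $p$, the same results hold with $1/\vartheta$ replaced by $p$ for $p\le\frac12$, and by $1$ for $p>\frac12$.

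When one of two links is sure to survive, we give an additive single-letter formula, in terms of squashed entanglement, for every finite-dimensional channel. Finally, we construct channels on which almost all of $C_{\rm EA}$ can be guaranteed although the unassisted capacity is negligible.

## I. Introduction

Shared entanglement can multiply the classical capacity of a noisy channel by an unbounded factor. The two standard examples are the very noisy depolarizing channel in large dimension [2] and the thermal bosonic channel at low signal power [3], [4]. The entanglement must first be distributed, and the usual remedy for losses at that stage is feedback and repetition.

Pereg, Deppe, and Boche [1] proposed to dispense with the feedback. Their codes carry a *guaranteed* message, which is always decoded, and an *excess* message, which is decoded if the entanglement arrives. In their model the assistance arrives either entirely or not at all, so the guaranteed rate cannot exceed the unassisted capacity. On the channels where entanglement matters most, almost nothing is guaranteed.

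We study what can be guaranteed when the failure is partial. Bob's part of the entangled state is divided among $L$ links. Alice knows only that the set of surviving links belongs to a family $\mathcal S$. If every two sets in $\mathcal S$ intersect, then quantum secret sharing [6] protects the entanglement completely. If two sets are disjoint, then no-cloning prevents the reliable delivery of even one qubit. Our results concern this second regime.

1. **The worst-case price.** Over finite-dimensional channels, the infimum of the guaranteed fraction of $C_{\rm EA}$ is exactly $1/\vartheta$. Here $\vartheta$ is the Lovász number [7] of the intersection graph of $\mathcal S$. Entanglement-breaking depolarizing channels approach the infimum as their dimension grows.

2. **The optical channel.** A noisy phase-insensitive Gaussian channel approaches the same fraction at low power, and we find its whole capacity region to leading order. In particular, suppose that the assistance travels through a pure-loss fiber with at least 50% loss. Then no error-correcting code on the fiber improves the leading term of the capacity.

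3. **Two links.** If either of two links may fail, but not both, the guaranteed capacity of every finite-dimensional channel has an additive single-letter formula.

4. **Channels that escape the price.** There are channels on which assistance that loses, say, 99% of its shares still yields almost all of $C_{\rm EA}$, while the unassisted capacity is negligible.

As an illustration, place five links on a ring and suppose that some two neighboring links survive. Secret sharing can serve two of the five cases at a time, so time division guarantees $\frac25C_{\rm EA}$. Our results give $\frac1{\sqrt5}C_{\rm EA}$, and show that this is asymptotically optimal in both standard examples.

The main difficulty is the converse. Bob need not recover a quantum state in order to benefit from his shares, and the fourth result shows that bounds on recovery alone cannot bound the capacity. We instead split the information in a set of shares into two parts. One part is of the order of the unassisted capacity. The other is carried by local operators whose adjoints almost annihilate the global state. Such operators create almost orthogonal vectors when they act on disjoint sets, and this orthogonality produces the Lovász number.

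## II. Definitions and Related Work

### A. Notation and Information Measures

Logarithms are natural, and $[L]=\{1,\dots,L\}$. We write $H$, $I$, and $D$ for quantum entropy, mutual information, and relative entropy. The squashed entanglement [16] is
$$E_{\rm sq}(B;E)=\tfrac12\inf I(B;E|F),$$
where the infimum is over finite-dimensional extensions. The Holevo information and the unassisted classical capacity of a channel $\mathcal N_{A\to B}$ are $\chi(\mathcal N)$ and $C(\mathcal N)$.

### B. Quantum Channels

The depolarizing channel in dimension $d$ is $\mathcal D_{d,\lambda}(\rho)=\lambda\rho+(1-\lambda)\mathbb 1/d$. It is entanglement breaking for $0<\lambda\le1/(d+1)$.

For $N_B>0$ and $0<\eta\le1+N_B$, let $\mathcal G_{\eta,N_B}$ be a pure-loss channel of transmissivity $\eta/(1+N_B)$ followed by a quantum-limited amplifier of gain $1+N_B$. This is the phase-insensitive Gaussian channel with power gain $\eta$ and $N_B$ noise photons at the output. The class includes thermal-loss, additive-noise, and amplifier channels.

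For this channel, the mean input photon number, averaged over the messages, is at most $N_S$ per use. Put $\beta=\log(1+1/N_B)$. The known capacity formulas [3], [15] give
$$C\le\eta\beta N_S,\qquad C_{\rm EA}=\frac{\eta N_S}{1+N_B}\log\frac1{N_S}+O(N_S)\quad(N_S\to0).\tag{1}$$
Under the energy constraint, $I(M;B^n)\le nC$ for every classical reference $M$, and $I(F;B^n)\le nC_{\rm EA}$ for every quantum reference $F$.

### C. Coding with Unreliable Links

Link $\ell$ carries a share $G_\ell$. We write $G_S=(G_\ell)_{\ell\in S}$ and $G=G_{[L]}$. A *loss model* $\mathfrak L$ is one of the following.

- **An arrival family.** The set $S$ of surviving links is an arbitrary member of a fixed family $\mathcal S$ of nonempty subsets of $[L]$.
- **Independent loss.** Each link survives independently with probability $p\in(0,1]$. The code may use any number of links.

**Definition 1.** A code of length $n$ for messages $m,m'$ of rates $R,R'$ consists of:

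- a state $\Psi_{G_AG_1\cdots G_L}$ that does not depend on the messages;
- encoding channels $\mathcal F^{m,m'}_{G_A\to A^n}$;
- for each possible $S$, a measurement on $B^nG_S$ that estimates $m$;
- a measurement on $B^nG$ that estimates $(m,m')$ when nothing is lost.

The messages are independent and uniform. For an arrival family, the error in $m$ is maximized over $S\in\mathcal S$. For independent loss, it is averaged over $S$. The capacity region $\mathcal C_{\mathfrak L}(\mathcal N)$ is the closure of the set of rate pairs for which both decoding errors can be made to vanish. The *guaranteed capacity* $C_{\mathfrak L}(\mathcal N)$ is the largest $R$ in this region.

**Remark 1.** The shares may be infinite dimensional. Truncating each share changes $\Psi$ arbitrarily little in trace norm and does not affect Alice's marginal. We may therefore assume that any given code has finite-dimensional shares.

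### D. The Lovász Number

For an arrival family, define
$$\frac1\vartheta=\max_{c,\{u_S\}}\ \min_{S\in\mathcal S}\ \langle c,u_S\rangle^2,\tag{2}$$
where the maximum is over real unit vectors with $u_S\perp u_T$ whenever $S\cap T=\emptyset$. Thus $\vartheta$ is the Lovász number of the intersection graph of $\mathcal S$. For independent loss, define $\vartheta=1/p$ if $p\le\frac12$, and $\vartheta=1$ otherwise.

**Definition 2.** A *$\theta$-certificate*, for $\theta\ge1$, is a probability distribution $w$ on subsets of $[L]$ together with a real symmetric matrix $Z$. We require that $Z_{ST}=0$ unless $S\cap T=\emptyset$, and that
$$\theta\,ww^{\mathsf T}\preceq W+Z\preceq\theta W,\qquad W=\operatorname{diag}(w).\tag{3}$$

**Lemma 1.** Every arrival family has a $\vartheta$-certificate with $w$ supported on $\mathcal S$. For independent loss with $p\le\frac12$ and any $L$, there is a $\vartheta$-certificate in which $w$ is the distribution of $S$ and $\sum_{S,T}|Z_{ST}|=\vartheta-1$.

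The proof is in Appendix A.

### E. Related Work

The region $\mathcal C_{\rm EA*}(\mathcal N)$ of [1] corresponds to a single link that may fail. It is the regularization of a union of rectangles
$$R\le I(X;B),\qquad R'\le I(A_1;B|X),\tag{4}$$
where $X$ is classical and $A_1$ is a quantum reference. It contains the point $(0,C_{\rm EA})$. Pereg [5] removed the regularization for entanglement-breaking channels.

Assistance by a *fixed* noisy state is studied in [11]–[13], and the lossy distribution of two-mode squeezed states in [4]. Sun and Jafar [14] consider quantum storage with maximally entangled pairs that are subject to erasure. In their problem, the assistance is useless once half of the pairs may be lost. Here the distributed state is optimized over all codes.

The Lovász number has recently been used to limit the recovery of quantum states after erasures. Ahmed and Smith [8] and Castro-Landolt, Ahmed, and Smith [10] bound entanglement fidelities through an approximate Lovász function of Kneser graphs. Alhejji *et al.* [9] constrain the probabilities of recovery. Our converses share with these works the idea that disjoint sets give nearly orthogonal vectors. We apply it to mutual information, which is what a capacity theorem requires.

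## III. Results

### A. The Worst-Case Price of Reliability

**Theorem 2.** For every loss model and every finite-dimensional channel,
$$C_{\mathfrak L}(\mathcal N)\ \ge\sup_{(R,R')\in\mathcal C_{\rm EA*}(\mathcal N)}\Big(R+\frac{R'}\vartheta\Big)\ \ge\ \frac{C_{\rm EA}(\mathcal N)}\vartheta.\tag{5}$$
Conversely, for a fixed loss model and uniformly in $0<\lambda\le1/(d+1)$,
$$\frac{C_{\mathfrak L}(\mathcal D_{d,\lambda})}{C_{\rm EA}(\mathcal D_{d,\lambda})}\le\frac1\vartheta+O\Big(\frac{\log\log d}{\log d}\Big).\tag{6}$$
Hence, over finite-dimensional channels with $C_{\rm EA}>0$,
$$\inf_{\mathcal N}\frac{C_{\mathfrak L}(\mathcal N)}{C_{\rm EA}(\mathcal N)}=\frac1\vartheta .$$

The proof is in Appendix B. By (5), a fraction $1/\vartheta$ of any excess rate in [1] can be turned into guaranteed rate.

**Example 1.** If any $k$ out of $L\ge2k$ links survive, then $\vartheta=L/k$ by [7, Theorems 8 and 13]. For the ring in the introduction, the intersection graph is a pentagon and $\vartheta=\sqrt5$.

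**Example 2.** Consider the qubit depolarizing channel of [1], with $\lambda=1-\varepsilon$ and $0<\varepsilon<1$. Use the state $\sqrt{1-\alpha}\,|00\rangle+\sqrt\alpha\,|11\rangle$, with a uniform bit $X$ that flips the input. As $\alpha\to0$, (4) gives
$$R=C-O(\alpha),\qquad R'=\frac{(1-\varepsilon)^2}{1-\varepsilon/2}\,\alpha\log\frac1\alpha+O(\alpha).$$
Hence $C_{\mathfrak L}>C$ in every loss model, even for arbitrarily small $p>0$.

### B. The Optical Channel

The converse for the optical channel is based on the following monogamy inequality.

**Theorem 3.** Consider any joint state of finite-dimensional shares $G_1,\dots,G_L$ and finitely many bosonic modes with mean total photon number $\bar n<\infty$. Let $X$ be the outcome of heterodyne detection of the modes. Then, for every $\theta$-certificate,
$$\sum_Sw_S\,I(X;G_S)\le\frac1\theta\,I(X;G)+\bar n\log\theta.\tag{7}$$

The proof is in Appendix C. The last term does not depend on the dimensions of the shares, or on how the photons are spread over the modes.

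**Theorem 4.** Consider $\mathcal G_{\eta,N_B}$ with $N_B>0$, any $N_S>0$, and any loss model. Every nonnegative rate pair with $R+R'/\vartheta\le C_{\rm EA}/\vartheta$ belongs to $\mathcal C_{\mathfrak L}$. Every pair in $\mathcal C_{\mathfrak L}$ satisfies
$$R+\frac{R'}\vartheta\le\frac{C_{\rm EA}}\vartheta+(2+\log\vartheta)\,\eta\beta N_S.\tag{8}$$
In particular, $C_{\mathfrak L}/C_{\rm EA}\to1/\vartheta$ as $N_S\to0$ with $\eta$ and $N_B$ fixed.

The proof is in Appendix D. The channel need not be entanglement breaking, and the inputs may be entangled across channel uses.

**Corollary 5.** Suppose that the assistance for $\mathcal G_{\eta,N_B}$ is distributed without feedback through a pure-loss fiber of transmissivity $p>0$. Any number of fiber modes may be used, in any joint state. As $N_S\to0$, the ratio of the resulting capacity to $C_{\rm EA}$ tends to $p$ if $p\le\frac12$, and to $1$ if $p>\frac12$.

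*Proof.* One photon in $d$ modes turns the fiber into a $d$-dimensional link that survives with probability $p$. Theorem 4 therefore gives the lower bound. The upper bound is trivial for $p>\frac12$.

For $p\le\frac12$, choose $p\le k/L\le\frac12$. Given a code for the fiber, split each of its modes evenly among $L$ links. From any $k$ links, Bob can recombine the mode with transmissivity $k/L$, and then attenuate it to $p$. Thus (8) applies with $\vartheta=L/k$. Let $k/L\to p$. ∎

For $p\le\frac12$, the scheme that attains this limit uses no error correction on the fiber.

### C. A Single-Letter Formula

Call a family *intersecting* if no two of its sets are disjoint.

**Theorem 6.** Suppose that $\mathcal S$ is not intersecting, but is the union of two intersecting families. Let $\mathcal N$ be a finite-dimensional channel with Stinespring isometry $V_{A\to BE}$. Then
$$C_{\mathcal S}(\mathcal N)=\sup_{\rho_A}\big[H(B)-E_{\rm sq}(B;E)\big]_{V\rho V^\dagger},\tag{9}$$
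and this capacity is additive under tensor products of channels.

The proof is in Appendix E. The hypothesis holds when any $k$ out of $2k$ links survive: divide the sets according to whether they contain the first link.

**Remark 2.** Replacing $E_{\rm sq}$ in (9) by the entanglement of formation gives $\chi(\mathcal N)$ [17]. The additivity argument follows that for squashed entanglement [16]. Symmetric side channels have a similar effect on the quantum capacity [18].

### D. Channels That Escape the Price

One might expect the fraction $1/\vartheta$ to be optimal whenever $C$ is negligible compared with $C_{\rm EA}$. This is false.

**Theorem 7.** For every loss model and every $\delta>0$, there is a finite-dimensional channel with $C_{\rm EA}>0$ such that
$$C\le\delta\,C_{\rm EA}\qquad\text{and}\qquad C_{\mathfrak L}\ge(1-\delta)\,C_{\rm EA}.$$

The proof is in Appendix F. It uses the high shareability of antisymmetric states, as in [19].

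## IV. Summary and Discussion

Without feedback, entanglement can raise the guaranteed rate even when no qubit can be delivered reliably. For each loss model, the worst-case guaranteed fraction of $C_{\rm EA}$ is $1/\vartheta$, which is computable by a semidefinite program. Both standard examples of an unbounded entanglement advantage approach this worst case.

The results have three limitations. The size and energy of the distributed shares are unrestricted. Theorem 4 determines the optical region only to leading order in $N_S$. Formula (9) involves one channel use, but its auxiliary system has no dimension bound.

The channels in Theorem 7 are not entanglement breaking. It remains open whether $C_{\mathfrak L}/C_{\rm EA}\to1/\vartheta$ along every sequence of entanglement-breaking channels with $C/C_{\rm EA}\to0$.

## Appendix A: Information-Theoretic Tools

### A. Proof of Lemma 1

By [7, Theorem 4], $\vartheta$ is the maximum of $\mathbf 1^{\mathsf T}\Omega\mathbf 1$ over real matrices $\Omega\succeq0$ of unit trace that vanish on pairs of distinct intersecting sets. Take an optimal $\Omega$, let $w$ be its diagonal, and put $Z=\Omega-W$.

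For real $x$, the matrix $(x_S\Omega_{ST}x_T)$ is either zero or a positive multiple of a feasible matrix. Hence $x^{\mathsf T}\Omega x\le\vartheta\,x^{\mathsf T}Wx$, which is the right inequality in (3). Equality holds at $x=\mathbf 1$, so $\Omega\mathbf 1=\vartheta w$. The Cauchy–Schwarz inequality now gives the left inequality:
$$\vartheta^2(w^{\mathsf T}x)^2=(x^{\mathsf T}\Omega\mathbf 1)^2\le\vartheta\,x^{\mathsf T}\Omega x.$$

For independent loss, index each link by (lost, present), and set
$$Z=(\vartheta-1)\begin{pmatrix}1-2p&p\\p&0\end{pmatrix}^{\otimes L}.$$
This matrix is supported on disjoint pairs, and its entries are nonnegative and sum to $\vartheta-1$. The eigenvalues of $W^{-1/2}(W+Z)W^{-1/2}$ are
$$1+(\vartheta-1)\Big(\frac{-1}{\vartheta-1}\Big)^j,\qquad0\le j\le L.$$
They lie in $[0,\vartheta]$ because $\vartheta\ge2$. The unit vector $\sqrt w$ has eigenvalue $\vartheta$, so (3) follows. ∎

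For $p>\frac12$ we use the $1$-certificate with $w_{[L]}=1$ and $Z=0$. A receiver who holds all the shares can simulate the loss, and so can decode $m$.

In every case, the shares are independent of the message $M$. Fano's inequality, averaged with the weights $w$, thus shows that codes with vanishing error satisfy
$$nR\le\sum_Sw_S\,I(M;B^n|G_S)+o(n)\le\sum_Sw_S\,I(MG_S;B^n)+o(n).\tag{10}$$

### B. Position-Based Coding

**Lemma 8.** Let $\varphi_{AG_1\cdots G_L}$ be a state that satisfies the input constraint, if there is one. Then $C_{\mathfrak L}\ge\min_{S\in\mathcal S}I(G_S;B)$ for an arrival family, and $C_{\mathfrak L}\ge\mathbb E_S\,I(G_S;B)$ for independent loss.

*Proof.* We use the code of Anshu, Jain, and Warsi [20]. Distribute one block $\varphi^{\otimes n}$ for each message. To send $m$, Alice transmits her part of block $m$. This encoder does not depend on $S$.

The output and Bob's part of block $m$ are in the state $\omega_{BG_S}^{\otimes n}$, where $\omega=\mathcal N(\varphi)$. For any other block, the state is $(\omega_B\otimes\omega_{G_S})^{\otimes n}$. Take a test between these two states, with errors $\alpha_n$ and $\alpha_n'$ of the first and second kind. By the Hayashi–Nagaoka inequality, the associated square-root measurement errs with probability at most $2\alpha_n+4e^{nR}\alpha_n'$. By the quantum Stein lemma, this can be made to vanish if $R<I(G_S;B)$.

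If his systems are infinite dimensional, Bob first truncates them. The loss in rate is arbitrarily small, by lower semicontinuity of mutual information.

For independent loss, use fresh links for every copy of $\varphi$. Bob's system is then the flagged system $(S,G_S)$, whose mutual information with $B$ is $\mathbb E_S\,I(G_S;B)$. ∎

### C. Spreading a System over the Links

The next tool uses one share for each pair of sets, as in the continuous-variable codes of [21].

**Lemma 9.** Let $\tau<1/\vartheta$. Any finite-dimensional system can be encoded into the links so that Bob receives it through an erasure channel with survival probability at least $\tau$. For an arrival family, this holds for every $S\in\mathcal S$.

*Proof.* Take optimal vectors in (2). Replace $u_S$ by $\sqrt{1-\delta}\,u_S\oplus\sqrt\delta\,e_S$, with the $e_S$ orthonormal, so that the $u_S$ become a basis of their span $U$. Replace $c$ by its normalized projection onto $U$. For small $\delta$, we still have $\tau_S:=\langle c,u_S\rangle^2\ge\tau$.

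For each ordered pair with $S\cap T\ne\emptyset$, including $S=T$, place a bosonic mode with quadratures $(q_{ST},p_{ST})$ on some link of $S\cap T$. Define
$$Q(u_S)=\sum_T\langle u_S,u_T\rangle\,q_{ST},\qquad P(u_S)=\sum_Tp_{TS},$$
and extend linearly to $U$. Both operators act only on $G_S$. The $Q$'s commute with one another, as do the $P$'s. Since disjoint sets have orthogonal vectors,
$$[Q(x),P(y)]=i\langle x,y\rangle\qquad(x,y\in U).$$
Thus unit vectors of $U$ define canonical modes, and orthogonal vectors define independent modes.

Complete these modes to a canonical basis, and take $d$ copies of the construction. Encode $|j\rangle\in\mathbb C^d$ as one photon in mode $c$ of copy $j$, with all other modes in the vacuum.

Given $G_S$, Bob separates off mode $u_S$ of each copy by a Gaussian unitary and discards the rest. Since $c=\langle c,u_S\rangle u_S+c^\perp$, the resulting channel is $\rho\mapsto\tau_S\rho+(1-\tau_S)|{\rm vac}\rangle\langle{\rm vac}|$.

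For independent loss with $p\le\frac12$, send the system on one link. For $p>\frac12$, apply the construction to the family of strict majorities. That family has $\vartheta=1$, and it contains $S$ with probability tending to one as $L\to\infty$. ∎

## Appendix B: Proof of Theorem 2

### A. Achievability Proof

Take a state of $XA_1A$ as in (4). Copy $X$ into every share, and encode $A_1$ by Lemma 9. Data processing gives
$$I(G_S;B)\ge I(X;B)+\tau I(A_1;B|X)$$
for all $S\in\mathcal S$. For independent loss, copy $X$ onto $t$ additional links. The same bound then holds on average, up to a factor $1-(1-p)^t$.

Apply Lemma 8, and let $\tau\to1/\vartheta$ and $t\to\infty$. Doing this for each $\mathcal N^{\otimes k}$ proves (5).

### B. Converse Proof

*1) Reduction to one use.* The channel measures its input, with outcome $Y$, and then prepares a state. With the classical variable $U_i=(M,Y^{i-1})$, the chain rule and data processing give, as in [5],
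$$I(MG_S;B^n)\le\sum_iI(U_iG_S;B_i)\le\sum_i\big[\log d-H(B_i|U_iG_S)\big].$$
Condition on a value of $U_i$, and let $\rho_{AG}$ be the resulting state of $A_iG$. Put $\rho_S=\rho_{AG_S}$ and $\sigma_S=\frac{\mathbb 1}d\otimes\rho_{G_S}$. The bracket is an average of terms
$$D_S=D\big(\lambda\rho_S+(1-\lambda)\sigma_S\,\big\|\,\sigma_S\big).$$
By (10), it suffices to bound $\sum_Sw_SD_S$ uniformly in $\rho_{AG}$.

*2) Near orthogonality.* Let $x_0=d\log d$, and let $P_S$ project onto the positive part of $\rho_S-x_0\sigma_S$. Then $\operatorname{Tr}P_S\sigma_S\le1/x_0$. Put $\pi_S=\operatorname{Tr}P_S\rho_S$.

Let $\psi=\sum_i|i\rangle_A\otimes\psi_i$ purify $\rho_{AG}$, and write $P_S=\sum_{i,j}|i\rangle\langle j|\otimes P^S_{ij}$. For disjoint $S$ and $T$, the blocks commute, so
$$\langle P_S\psi,P_T\psi\rangle=\sum_{i,j,k}\big\langle(P^T_{jk})^\dagger\psi_i,\ P^S_{ij}\psi_k\big\rangle.$$
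We have $\sum_{i,j,k}\|P^S_{ij}\psi_k\|^2=d\operatorname{Tr}P_S\sigma_S$, and likewise for $T$. By Cauchy–Schwarz, $|\langle P_S\psi,P_T\psi\rangle|\le1/\log d$.

Let $\bar\pi=\sum_Sw_S\pi_S$ and $\zeta=\sum_{S,T}|Z_{ST}|$. By Lemma 1, $\zeta$ depends only on the loss model. The left inequality in (3) gives
$$\vartheta\bar\pi^2\le\vartheta\Big\|\sum_Sw_SP_S\psi\Big\|^2\le\bar\pi+\frac\zeta{\log d}.$$
Therefore
$$\bar\pi\le\frac1\vartheta+\frac\zeta{\log d}.\tag{11}$$

*3) Relative entropy.* We use Frenkel's formula, in the form given by Hirche and Tomamichel [22]:
$$D(\omega\|\sigma)=\int_1^\infty\Big[\frac{\operatorname{Tr}(\omega-\gamma\sigma)_+}\gamma+\frac{\operatorname{Tr}(\sigma-\gamma\omega)_+}{\gamma^2}\Big]d\gamma.$$
Take $\sigma=\sigma_S$ and $\omega=\lambda\rho_S+(1-\lambda)\sigma_S$. The second trace is at most $(1-\gamma(1-\lambda))_+$, so its contribution lies in $[0,\lambda^2]$. In the first term, substitute $\gamma=1+\lambda(x-1)$. With $e_S(x)=\operatorname{Tr}(\rho_S-x\sigma_S)_+$, we obtain
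$$0\le D_S-\int_1^\infty e_S\,d\nu\le\lambda^2,\qquad d\nu=\frac{\lambda^2\,dx}{1+\lambda(x-1)}.$$

A maximally entangled input has $e(x)=(1-x/d^2)_+$, and its relative entropy equals its mutual information. Hence
$$C_{\rm EA}\ge\int_1^{d^2}\Big(1-\frac x{d^2}\Big)d\nu\ge\frac\lambda2\log\Big(1+\lambda\Big(\frac{d^2}2-1\Big)\Big).\tag{12}$$

In general, $e_S$ is convex and at most one. It vanishes for $x\ge d^2$, because $\rho_S\preceq d^2\sigma_S$. Since $e_S(x_0)\le\pi_S$, convexity gives
$$e_S(x)\le\pi_S\,\frac{1-x/d^2}{1-x_0/d^2}\qquad(x_0\le x\le d^2).$$
Thus
$$D_S\le\frac{\pi_S\,C_{\rm EA}}{1-x_0/d^2}+\lambda\log(1+\lambda x_0)+\lambda^2.\tag{13}$$

For $0<a<b$, both $\log(1+\lambda a)/\log(1+\lambda b)$ and $\lambda/\log(1+\lambda b)$ increase with $\lambda$. Indeed, each numerator is a convex function of the denominator that vanishes at zero. We may therefore compare the last two terms of (13) with the right side of (12) at $\lambda=1/d$. The ratio is $O(\log\log d/\log d)$. Averaging (13) and using (11) proves (6). ∎

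## Appendix C: Proof of Theorem 3

### A. An Infinitesimal Inequality

Let $\sigma\succ0$ have eigenvalues $s_i$. The Bogoliubov–Kubo–Mori norm of a matrix $K$, written in the eigenbasis of $\sigma$, has the standard representation (cf. [23])
$$\|K\|_\sigma^2=\sum_{i,j}|K_{ij}|^2\,\frac{\log s_i-\log s_j}{s_i-s_j}=\int_0^\infty\sum_{i,j}\frac{|K_{ij}|^2}{s_j+us_i}\,\frac{du}{1+u}.\tag{14}$$
The quotient is read as $1/s_i$ when $s_i=s_j$.

**Lemma 10.** Let $\phi$ and $\xi$ be vectors of $G$ and an auxiliary system. Let $\sigma_S$ and $K_S$ be the partial traces onto $G_S$ of $|\phi\rangle\langle\phi|$ and $|\xi\rangle\langle\phi|$. If $\sigma_{[L]}\succ0$, then every $\theta$-certificate satisfies
$$\sum_Sw_S\|K_S\|^2_{\sigma_S}\le\frac1\theta\|K_{[L]}\|^2_{\sigma_{[L]}}+\|\xi\|^2\log\theta.$$

*Proof.* Let $f_S(u)$ be the sum inside the integral in (14), evaluated for $K_S$ and $\sigma_S$. Completing the square in each matrix entry gives
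$$f_S(u)=\max_{O\text{ on }G_S}\Big\{2\operatorname{Re}\langle O\phi,\xi\rangle-\|O\phi\|^2-u\|O^\dagger\phi\|^2\Big\}\le\|\xi\|^2.\tag{15}$$

Fix $v\ge0$, define $u$ by $1+u=\theta(1+v)$, and let $O_S$ attain $f_S(u)$. Operators on disjoint sets commute, so
$$\langle O_S\phi,O_T\phi\rangle=\langle O_T^\dagger\phi,O_S^\dagger\phi\rangle\qquad\text{whenever }Z_{ST}\ne0.$$
Put $O=\theta\sum_Sw_SO_S$. The left inequality in (3), this identity, and then the right inequality in (3) give
$$\begin{aligned}\|O\phi\|^2&\le\theta\sum_Sw_S\|O_S\phi\|^2+\theta\sum_{S,T}Z_{ST}\langle O_T^\dagger\phi,O_S^\dagger\phi\rangle\\&\le\theta\sum_Sw_S\Big[\|O_S\phi\|^2+(\theta-1)\|O_S^\dagger\phi\|^2\Big].\end{aligned}$$
By convexity, $\|O^\dagger\phi\|^2\le\theta^2\sum_Sw_S\|O_S^\dagger\phi\|^2$.

Now use $O$ as a trial operator in (15) for the full set. Since $u=\theta-1+\theta v$,
$$f_{[L]}(v)\ge\theta\sum_Sw_Sf_S(u).$$
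Integrate with respect to $dv/(1+v)=du/(1+u)$. This covers the range $u\ge\theta-1$ in (14). By (15), the range $0\le u\le\theta-1$ contributes at most $\|\xi\|^2\log\theta$. ∎

### B. Integration along the Heat Flow

Let $\rho$ be the given state. Denote the annihilation operators by $a_1,\dots,a_n$, and the total number operator by $\hat n$.

Since $G$ is finite dimensional, each $I(X;G_S)$ is continuous in $\rho$ in trace norm [24]. We may therefore replace the component of $\rho$ with large photon number by the vacuum, and mix in a small multiple of $|0\rangle\langle0|\otimes\mathbb 1_G$. Neither step increases $\bar n$. So assume that the photon number is bounded, and that $\rho\succeq\delta|0\rangle\langle0|\otimes\mathbb 1_G$ for some $\delta>0$.

Let $\psi$ purify $\rho$. For $t\in[0,1]$ and $z\in\mathbb C^n$, define
$$\phi_t(z)=(1-t)^{\hat n/2}\,e^{\sum_jz_ja_j}\,\psi.$$
Let $\sigma^S_t(z)$ be the partial trace of $|\phi_t(z)\rangle\langle\phi_t(z)|$ onto $G_S$. It is a polynomial in $(t,z,\bar z)$, and it is bounded below by $\delta\mathbb 1$. These two facts justify the differentiations below.

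Write $\partial_j=\partial/\partial z_j$. The identity $\sum_ja_j^\dagger(1-t)^{\hat n}a_j=\hat n(1-t)^{\hat n-1}$ gives
$$\Big(\partial_t+\sum_j\partial_j\bar\partial_j\Big)\sigma^S_t=0.\tag{16}$$

Let $z_t$ have independent centered complex Gaussian entries of variance $t$, and set
$$\Phi(\sigma)=\operatorname{Tr}\sigma\log\sigma-(\operatorname{Tr}\sigma)\log\operatorname{Tr}\sigma.$$
At $t=0$ we have $\Phi(\sigma^S_0(0))=-H(G_S)$. At $t=1$, the operator $\pi^{-n}e^{-|z|^2}\sigma^S_1(z)$ is the unnormalized state of $G_S$ for the heterodyne outcome $\bar z$. Hence $\mathbb E\,\Phi(\sigma^S_1(z_1))=-H(G_S|X)$.

Differentiate $\mathbb E\,\Phi(\sigma_t^S(z_t))$ with respect to $t$. The terms involving the first derivative of $\Phi$ cancel by (16), which leaves
$$I(X;G_S)=\int_0^1\mathbb E\sum_j\left[\|\partial_j\sigma^S_t\|^2_{\sigma^S_t}-\frac{|\operatorname{Tr}\partial_j\sigma^S_t|^2}{\operatorname{Tr}\sigma^S_t}\right]dt.\tag{17}$$

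The vector $\phi_t$ is holomorphic in $z$, so $\partial_j\sigma^S_t$ is the partial trace of $|\partial_j\phi_t\rangle\langle\phi_t|$. Let $\xi_j$ be the component of $\partial_j\phi_t$ orthogonal to $\phi_t$. For traceless $K$,
$$\|K+\alpha\sigma\|_\sigma^2=\|K\|^2_\sigma+|\alpha|^2\operatorname{Tr}\sigma.$$
The bracket in (17) is therefore exactly the quantity $\|K_S\|_{\sigma_S}^2$ of Lemma 10 for the pair $(\phi_t,\xi_j)$. This pair does not depend on $S$, so the lemma gives
$$\sum_Sw_SI(X;G_S)\le\frac1\theta I(X;G)+\log\theta\int_0^1\sum_j\mathbb E\|\partial_j\phi_t(z_t)\|^2\,dt.$$

Finally, apply (16) with $a_j\psi$ in place of $\psi$. It shows that $\mathbb E\|\partial_j\phi_t(z_t)\|^2$ is constant in $t$, and thus equals $\|a_j\psi\|^2$. These values sum to $\bar n$. ∎

## Appendix D: Proof of Theorem 4

### A. Achievability Proof

Truncations of the two-mode squeezed vacuum satisfy the energy constraint, and their mutual information $I(A_1;B)$ approaches $C_{\rm EA}$. Lemmas 8 and 9 therefore give the point $(C_{\rm EA}/\vartheta,0)$. An ordinary assisted code for $m'$ gives $(0,C_{\rm EA})$. Time division gives the rest of the triangle.

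### B. Converse Proof

We use three standard properties of the quantum-limited amplifier of gain $1+N_B$ [15], [25].

- Heterodyne detection of its output is a rescaled heterodyne detection of its input.
- Its complementary channel is heterodyne detection followed by the preparation of a coherent state.
- It is degradable.

**Lemma 11.** Let $n$ modes with mean total photon number $\bar n<\infty$ be correlated with a finite-dimensional system $F$. Let $X$ be their heterodyne outcome, and let $B^n$ be the output when they are amplified instead. Then
$$I(X;F)\le I(B^n;F)\le I(X;F)+\beta\bar n.$$

*Proof.* The left inequality follows from the first property.

For the right inequality, let $F'$ purify the input and $F$, and let $E^n$ be the environment of the amplifiers. All entropies below are finite. By purity,
$$I(B^n;F)=H(B^n)-H(E^n)+H(F)-H(F')+I(E^n;F').$$
The second property gives $I(E^n;F')\le I(X;F')$. Given $X$, the state of $FF'$ is pure, so $H(F'|X)=H(F|X)$. Hence
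$$I(B^n;F)\le H(B^n)-H(E^n)+I(X;F).$$

For vacuum input, both $B^n$ and $E^n$ are in the thermal state $\gamma$ with $N_B$ photons per mode. For any state $\omega$ of finite energy,
$$D(\omega\|\gamma)=-H(\omega)+\beta\operatorname{Tr}\omega\hat n+n\log(1+N_B).$$
Degradability gives $D(\omega_{B^n}\|\gamma)\ge D(\omega_{E^n}\|\gamma)$. The mean photon number of $B^n$ exceeds that of $E^n$ by $\bar n$. Thus $H(B^n)-H(E^n)\le\beta\bar n$. ∎

Consider a sequence of codes with vanishing error. After the pure-loss stage of the channel, the mean total photon number is at most $n\eta N_S/(1+N_B)$. Apply Lemma 11 and Theorem 3 at that stage, conditioned on each value of $M$, and average. This yields
$$\sum_Sw_SI(G_S;B^n|M)\le\frac1\vartheta I(G;B^n|M)+\frac{n\eta N_S}{1+N_B}(\beta+\log\vartheta).\tag{18}$$

By (10) and the chain rule,
$$nR\le I(M;B^n)+\sum_Sw_SI(G_S;B^n|M)+o(n).\tag{19}$$
For the excess message, Fano's inequality gives
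$$\begin{aligned}nR'&\le I(M';B^n|MG)+o(n)\\&\le I(MM'G;B^n)-I(G;B^n|M)+o(n).\end{aligned}\tag{20}$$

Add $1/\vartheta$ times (20) to (19), and use (18). The terms $I(G;B^n|M)$ cancel. Since $I(M;B^n)\le nC$ and $I(MM'G;B^n)\le nC_{\rm EA}$,
$$R+\frac{R'}\vartheta\le\frac{C_{\rm EA}}\vartheta+C+\frac{\eta N_S}{1+N_B}(\beta+\log\vartheta).$$
Now (8) follows from $C\le\eta\beta N_S$ and $1/(1+N_B)\le\min\{1,\beta\}$. The limit follows from (1). ∎

## Appendix E: Proof of Theorem 6

Define
$$J(\mathcal N)=\sup\tfrac12\big[I(F_1;B)+I(F_2;B)\big],$$
where the supremum is over finite-dimensional states of $AF_1F_2$. Pure states suffice, since a purifying system can be added to $F_2$.

For a pure state, $H(B|F_2)=-H(B|EF_1)$, so the objective equals $H(B)-\frac12I(B;E|F_1)$. Every extension of $V\rho V^\dagger$ is supported on the range of $V\otimes\mathbb 1$, and hence arises in this way. Thus $J$ is the right side of (9).

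For two channels, apply the chain rule in opposite orders:
$$\begin{aligned}I(F_1;B_1B_2)&\le I(F_1;B_1)+I(F_1B_1;B_2),\\ I(F_2;B_1B_2)&\le I(F_2B_2;B_1)+I(F_2;B_2).\end{aligned}$$
In each column on the right, the two reference systems are disjoint. Hence $J(\mathcal N_1\otimes\mathcal N_2)\le J(\mathcal N_1)+J(\mathcal N_2)$. Product inputs give equality.

### A. Achievability Proof

Take a state of $AF_1F_2$, with $F_1$ and $F_2$ embedded in spaces of equal dimension. Swap them according to an independent uniform bit, and append a copy of the bit to each. Both mutual informations now equal their former average.

Write $\mathcal S=\mathcal S_1\cup\mathcal S_2$ with each $\mathcal S_j$ intersecting, so that each has Lovász number one. Encode $F_j$ by Lemma 9 for $\mathcal S_j$. Every $S\in\mathcal S$ then recovers one of the two systems with probability arbitrarily close to one. Lemma 8 gives $C_{\mathcal S}\ge J$.

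### B. Converse Proof

Choose disjoint $S,T\in\mathcal S$, and take $F_1=MG_S$ and $F_2=MG_T$, with separate copies of the classical message. Fano's inequality for the two decoders gives
$$nR\le J(\mathcal N^{\otimes n})+o(n)=nJ(\mathcal N)+o(n).\qquad∎$$

## Appendix F: Proof of Theorem 7

Let $d=2k$. Let $\mathcal K$ be the channel that receives $k$ particles in the antisymmetric space $\wedge^k\mathbb C^d$ and outputs one of them. The Pauli principle gives $\mathcal K(\rho)\preceq\mathbb 1/k$, so
$$\chi(\mathcal K)\le\log d-\log k=\log2.$$
The channel is covariant under an irreducible action of $U(d)$ on its input. By concavity, the maximally mixed input is optimal with assistance, and
$$C_{\rm EA}(\mathcal K)=\log d+\log\binom dk-\log\binom d{k-1}=\log(2k+2).$$

Now take the totally antisymmetric state of $d$ particles. Give $k$ particles to Alice and distribute the other $k$. Any $j$ particles are maximally mixed on $\wedge^j\mathbb C^d$. If Bob receives $j$ particles, then
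$$I(G_S;B)=\log d+\log\binom dj-\log\binom d{j+1}=\log\frac{d(j+1)}{d-j}\ge\log(j+1).$$

For an arrival family, let $L$ divide $k$ and put $k/L$ particles on each link. Every $S\in\mathcal S$ then gives at least $\log(k/L)$.

For independent loss, put one particle on each of $k$ links. Then $\mathbb E[1/(j+1)]\le1/(p(k+1))$, so Jensen's inequality gives an average of at least $\log(pk)$. In both cases, the rate in Lemma 8 is at least $\log k-b$, where $b$ depends only on the loss model.

It remains to control the regularization of $\chi$. Let $\mathcal K_s$ apply $\mathcal K$ with probability $s$, and otherwise output an erasure flag. All the mutual informations above are multiplied by $s$. For every finite-dimensional $\mathcal K$, the bound of Gao, Junge, and LaRacuente [26] gives
$$\lim_{s\to0}C(\mathcal K_s)/s=\chi(\mathcal K),$$
and it is used in the same way in [13]. Hence, for sufficiently small $s>0$,
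$$C(\mathcal K_s)\le s,\qquad C_{\rm EA}(\mathcal K_s)=s\log(2k+2),\qquad C_{\mathfrak L}(\mathcal K_s)\ge s(\log k-b).$$
Choose $k$ large, and then $s$ small. ∎
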